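# CALIBRATING AGAINST EVERY SAFE REFERENCE: A SHARP THRESHOLD AT TWICE THE PRICE OF SAFETY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pretrain-then-calibrate enforces a chance constraint by moving a pretrained decision rule along a segment toward a safe reference rule. Its validation requirement is dimension-free, but its optimality guarantee covers only that segment. We determine how far the guarantee extends when the references form a convex family spanning $d$ directions of correction. We assume convex constraints, affine costs with known expectation, and references that cost more than the pretrained rule. With confidence $1-\beta$, a calibrator must return a deterministic rule with violation probability at most $\alpha$. Its added cost may be $\kappa$ times that of the best interpolation, toward any reference, with violation probability at most $\alpha-\eta$. For $\alpha\le 1/4$, $\eta\le\alpha/2$ and $\beta\le1/8$, the minimax sample size is

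$$
\Theta_\kappa\!\left(\frac{\alpha\,(d+\log(1/\beta))}{\eta^2}\right)\ \text{ if }1<\kappa<2,
\qquad
\Theta\!\left(\frac{\alpha\log(1/\beta)}{\eta^2}+\frac{d}{\kappa\eta}\right)\ \text{ if }\kappa\ge2 .
$$

All constants are universal, except in the upper bound as $\kappa\downarrow1$. The dimension therefore leaves the $\eta^{-2}$ term exactly at $\kappa=2$. For a nested path fixed without data, the optimal worst-case factor is exactly $d$.

## 1 INTRODUCTION

Safe contextual optimization asks for a map from contexts to decisions that has low expected cost and rarely violates an uncertain constraint. The pretrain-then-calibrate framework (Anonymous, 2026), abbreviated PTC below, separates these two demands. A heuristic supplies a cheap rule. Validation data then decide how far to move it toward a reference rule that is always safe. The safe events along this segment are nested, so a feasibility margin of order $n^{-1/2}$ suffices, however complex the pretrained rule is.

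Theorem 2 of PTC compares the output with other points on the same segment. Yet a problem usually has many safe references: an alloy order can be made safe by buying from any sufficiently rich supplier, or from a mixture of them. Which reference gives the cheapest repair depends on the unknown distribution. PTC lists learned references and multidimensional paths as future work.

Existing theory offers two options. One can keep a fixed path and its dimension-free margin, with no comparison to other paths. Or one can optimize over all $d$ directions by sampling and discarding (Campi & Garatti, 2011), with a margin of order $\sqrt{d/n}$ up to logarithms. We ask what lies between them.

**Main Idea and Contributions.** We measure a calibrator by its *price of safety*, the expected cost that it adds to the pretrained rule. We allow this price to be $\kappa$ times the best price over all references. For convex constraints, affine costs with known expectation, and references of positive price, we prove three results.

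1. **A fixed path can overpay by a factor $d$.** This holds for every nested path chosen without data, even with unlimited validation. A centroid reference attains the factor $d$ (Theorem 1).
2. **Learning the reference has two different limits.** Any calibrator that outputs a deterministic rule needs a margin of order $\sqrt{\alpha d/n}$ if $\kappa<2$, and of order $d/(\kappa n)$ for every $\kappa$ (Theorem 2).
3. **Both limits are attained for $\kappa>1$.** For every $\kappa\ge2$, including the endpoint, the optimal margin has order $\sqrt{\alpha\log(1/\beta)/n}+d/(\kappa n)$, with no logarithmic gap (Theorem 3).

These margins refer to the parameter range in the abstract. In particular, for twice the price one can compete with all references at the margin of a single path, as long as $d\lesssim\sqrt{\alpha n\log(1/\beta)}$. No smaller factor allows this.

The threshold comes from the fact that corrections toward safe references can be added, and the sum is safe whenever either summand is. If two good corrections fail on nearly the same events, their violation rates are easy to compare. If they fail on different events, their sum is much safer than either. A calibrator that can afford the sum benefits in both cases. Our lower bound shows that a smaller budget can rule out the sum entirely.

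Appendix A discusses earlier work and the sources of the techniques we use.

## 2 METHODOLOGY

Let $\xi=(x,z)\in\Xi$ consist of a context and an uncertain parameter, with unknown law $P$. Decisions lie in a convex set $\Omega\subseteq\mathbb R^{d_w}$. Fix a pretrained rule $w^{\rm pre}:\mathcal X\to\Omega$. A rule $w$ is *safe at* $\xi$ if $g(w(x),z)\le0$. Its violation probability and its price are

$$
L(w):=P\{g(w(x),z)>0\},\qquad \Pi(w):=\mathbb E\big[c(w(x),z)-c(w^{\rm pre}(x),z)\big].
$$

**Assumption 1 (Safe references).** Each $g(\cdot,z)$ is convex and continuous. The references form a nonempty, compact, convex, finite-dimensional set $\mathcal S$ of rules $\mathcal X\to\Omega$, each safe at every $\xi\in\Xi$.

Let $\mathcal V:=\operatorname{span}(\mathcal S-w^{\rm pre})$ and $d:=\dim\mathcal V$. References may depend on the context, and $w^{\rm pre}$ may be arbitrarily complex. A single reference gives $d=1$.

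**Assumption 2 (Prices).** Each $c(\cdot,z)$ is affine, so $\pi(v):=\Pi(w^{\rm pre}+v)$ is linear on $\mathcal V$. The functional $\pi$ is known, and $\Pi(s)>0$ for all $s\in\mathcal S$.

Costs are affine in the portfolio, knapsack and alloy problems of PTC, but not in its newsvendor problem. If $\Pi(s)\le0$ for some reference, safety is free. Corollary 1 treats unknown $\pi$.

**Benchmark.** Let $\mathcal W:=\{(1-\lambda)w^{\rm pre}+\lambda s:\lambda\in[0,1],\,s\in\mathcal S\}$ be the union of all interpolation paths, and set

$$
\Pi^*(a):=\min\{\Pi(w):w\in\mathcal W,\ L(w)\le a\}.
$$

The minimum exists because $\mathcal W$ is compact and $L$ is lower semicontinuous.

A *calibrator* knows everything except $P$ and observes i.i.d. samples from $P$. It may use internal randomness, and it outputs a deterministic rule $\widehat w:\mathcal X\to\Omega$. For $\kappa\ge1$, it is *$\kappa$-competitive* if, for every $P$ consistent with $\pi$,

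$$
\mathbb P\big\{L(\widehat w)\le\alpha\ \text{ and }\ \Pi(\widehat w)\le\kappa\,\Pi^*(\alpha-\eta)\big\}\ge1-\beta. \tag{1}
$$

Let $N_\kappa(d)$ be the least sample size at which every instance of dimension at most $d$ has such a calibrator. **Throughout, $0<\alpha\le1/4$, $0<\eta\le\alpha/2$ and $0<\beta\le1/8$.**

**Corrections.** Define the cone of corrections and its unit-price part by

$$
\mathcal K:=\{t(s-w^{\rm pre}):t\ge0,\ s\in\mathcal S\},\qquad B:=\{v\in\mathcal K:\pi(v)\le1\}.
$$

The cone is closed and convex, and $B$ is a convex body in $\mathcal V$. Write $v\succeq v'$ if $v-v'\in\mathcal K$. For $v\in\mathcal K$, put

$$
\lambda(v):=\min\{t\ge0:v\in t(\mathcal S-w^{\rm pre})\},\qquad w_v:=w^{\rm pre}+\frac{v}{\max\{1,\lambda(v)\}} .
$$

Then $w_v\in\mathcal W$ and $\Pi(w_v)\le\pi(v)$. Each $w\in\mathcal W$ equals $w_v$ for $v=w-w^{\rm pre}$. Finally, let

$$
A_\xi:=\{v\in\mathcal K:w_v\text{ is safe at }\xi\},\qquad \ell(v,\xi):=\mathbf 1\{v\notin A_\xi\}.
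$$

We write $L(v):=L(w_v)$, and $\widehat L(v)$ for its empirical counterpart.

### 2.1 The Two-Draw Calibrator

The calibrator takes a prior $\mu$ on pairs $h=(u,\phi)\in 2B\times B$. At scale $b\ge0$ it scores a pair, and then a sample $\mathcal D$, by

$$
f_b(h,\xi):=\max\Big\{\ell(bu,\xi),\ \tfrac18\ell(b\phi,\xi)\Big\},\qquad
Z(b;\mathcal D):=-\frac1\gamma\log\int e^{-\gamma\sum_{\xi\in\mathcal D}f_b(h,\xi)}\,\mu(dh),
$$

where $\gamma:=1/17$.

To form a *two-draw correction* from a law $\mu'$ at scale $b$, draw $(u,\phi)$ and $(u',\phi')$ independently from $\mu'$. Return $b(\phi+\phi')$ with probability $\gamma$, and $bu$ otherwise. Its price is at most $2b$.

> **Algorithm 1: Two-Draw Calibration**
>
> **Input:** a prior $\mu$ and independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size $n$. Set $\delta:=\eta/16$ and $\tau:=2\alpha/(n\delta)$.
>
> **Step 1:** Set $\widehat b:=\min\{b\ge0:Z(b;\mathcal D_1)\le n(\alpha-6\delta)\}$.
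>
> **Step 2:** With $\mathcal D_2=(\xi_1,\dots,\xi_n)$, let $\mu_t(dh)\propto\exp\{-\gamma\sum_{i<t}f_{\widehat b}(h,\xi_i)\}\mu(dh)$. Let $\nu$ be the law of a two-draw correction from $\mu_t$ at scale $\widehat b$, with $t$ uniform on $[n]$.
>
> **Step 3:** Draw $v_1,v_2,\dots$ independently from $\nu$. Accept the first $v_j$ with $\widehat L(v_j)+\tau\log j\le\alpha-\delta$ on $\mathcal D_3$. Stop once $\tau\log j>\alpha$.
>
> **Output:** $w_{v_j}$, or any reference if Step 1 or Step 3 finds nothing.

**Rationale.** Step 1 finds the budget from a monotone statistic, which avoids a union bound over budgets. Step 2 produces corrections that are feasible on average. Step 3 extracts and certifies one of them.

For $\kappa\ge4$ we take $u=\phi$ uniform on $B$. Pairs are needed to reach $\kappa=2$, where no budget is left for approximating the best correction. There $u$ is a coarse correction that is safer than the best one, and $\phi$ is a refinement that costs no more than the best one.

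## 3 THEORETICAL LIMITS OF FEASIBILITY CALIBRATION

We first extend nesting from one path to all paths, and then state the sample-size bounds. Assumptions 1 and 2 are in force. Lower bounds are proved in Section 4, and everything else in Appendix B.

### 3.1 Behavior of Corrections

**Lemma 1 (Corrections add).** *Each $A_\xi$ is closed and convex, and $A_\xi+\mathcal K\subseteq A_\xi$. Hence $\ell(v+v',\xi)\le\ell(v,\xi)\,\ell(v',\xi)$ for all $v,v'\in\mathcal K$.*

Let $u^\circ$ be the centroid of $\{v\in\mathcal K:\pi(v)=1\}$. The corresponding reference is $s^\circ:=w^{\rm pre}+u^\circ/\lambda(u^\circ)$.

**Lemma 2 (Domination).** *Let $b\ge0$ and $v\in bB$. Then $d\,b\,u^\circ\succeq v$. If $U$ is uniform on $B$ and $r>1$, then $\mathbb P\{rbU\succeq v\}\ge(1-1/r)^d$.*

Call a family of rules *nested* if the subsets of $\Xi$ on which its members are safe form a chain. Every interpolation path is nested.

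**Theorem 1 (A fixed path costs a factor $d$).**

*(i) For every $w\in\mathcal W$, some rule on the path toward $s^\circ$ has price at most $d\,\Pi(w)$ and is safe wherever $w$ is.*

*(ii) For every $d$ and $\epsilon>0$, there is an instance of dimension $d$ with the following property. For each nested family there is a law $P$ under which every member with $L(w)\le\alpha$ has $\Pi(w)\ge(d-\epsilon)\Pi^*(0)$, where $\Pi^*(0)>0$.*

Part (ii) applies to all four calibrators of PTC, with any reference fixed in advance, any grid and any amount of validation data.

### 3.2 Lower Bounds and Matching Guarantees

**Theorem 2 (Lower bounds).** *For every $d\ge1$ and $\kappa\ge1$,*

$$
\text{(a)}\ \ N_\kappa(d)\ge\frac{\alpha}{8\eta^2}\log\frac1{4\beta},
\qquad
\text{(b)}\ \ N_\kappa(d)\ge\frac1{8\eta}\left\lfloor\frac d{\lceil16\kappa\rceil}\right\rfloor .
$$

*If $1\le\kappa<2$, then also*

$$
\text{(c)}\ \ N_\kappa(d)\ge\frac{\alpha(d-1)}{256\,\eta^2}.
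$$

*All three bounds hold already for affine constraints, deterministic costs and a single context.*

**Theorem 3 (Matching calibrators).** *There is a universal constant $K$ such that*

$$
N_\kappa(d)\le K\left(\frac{\alpha\log(1/\beta)}{\eta^2}+\frac d{\kappa\eta}\right)\quad\text{for }\kappa\ge2,
$$

$$
N_\kappa(d)\le \frac{K\alpha}{\eta^2}\left(d\log\frac\kappa{\kappa-1}+\log\frac1\beta\right)\quad\text{for }1<\kappa<2 .
$$

*The calibrators output rules in $\mathcal W$.*

The two theorems give the rates in the abstract. Indeed, $\log(1/(4\beta))\ge\frac13\log(1/\beta)$, and (a) absorbs the rounding in (b) and (c). The constant in (c) does not deteriorate as $\kappa\uparrow2$. For fixed $\beta$, the sample size therefore drops by a factor of order $\min\{d,\alpha/\eta\}$ at $\kappa=2$.

**Corollary 1 (Estimated prices).** *Suppose $\pi$ is unknown, $|c|\le B_c$, and $\Pi\ge\Delta>0$ on $\mathcal S$. Fix $\varepsilon\in(0,1)$. Estimate $\pi$ by its empirical mean on at least $32B_c^2(\varepsilon\Delta)^{-2}\log(2\cdot5^d/\beta)$ additional samples. Then the calibrators of Theorem 3 satisfy (1) with factor $\kappa(1+\varepsilon)/(1-\varepsilon)$ and confidence $1-2\beta$.*

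The additional sample size does not depend on $\alpha$ or $\eta$.

## 4 HARD INSTANCES

Both instances have a single context, $w^{\rm pre}=0$ and $\Omega=\mathcal W$. Both include an *easy* scenario with $g\equiv-1$, which receives all probability not assigned otherwise. We use the standard Bretagnolle–Huber, Pinsker and Assouad inequalities (Tsybakov, 2009, Chapter 2).

### 4.1 A Supplier Problem

Write $|w|:=\sum_iw_i$, and let

$$
\Omega=\{w\in\mathbb R_+^d:|w|\le1\},\qquad \mathcal S=\{w\in\Omega:|w|=1\},\qquad c(w)=|w|.
$$

Fix $M>0$. Scenario $i\in[d]$ requires $|w|+Mw_i\ge1$, so supplier $i$ is unusually rich. A *hard* scenario requires $|w|\ge1$. Every reference is always safe.

Summing any $k$ numbered constraints gives $k(1-|w|)\le M|w|$. Satisfying them therefore requires

$$
|w|\ge k/(M+k). \tag{2}
$$

Equality is attained by buying $1/(M+k)$ from each of the $k$ suppliers.

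*Proof of Theorem 1(ii).* The subsets of $[d]$ satisfied by members of a nested family form a chain. Hence there is an index $i$ such that every member satisfying $i$ satisfies all of $[d]$. Let $P$ be the point mass at $i$. By (2), $\Pi^*(0)=1/(M+1)$, while every feasible member has price at least $d/(M+d)$. The ratio tends to $d$ as $M\to\infty$. □

*Proof of Theorem 2(a).* Take dimension one. Let $P_0$ and $P_1$ give the hard scenario probability $\alpha-\eta$ and $\alpha+\eta$, respectively. Under $P_0$ we have $\Pi^*(\alpha-\eta)=0$, so success requires $\widehat w=0$. Under $P_1$ it requires $\widehat w=1$. Moreover,

$$
\mathrm{KL}(P_0\|P_1)\le\frac{4\eta^2}{(\alpha+\eta)(1-\alpha-\eta)}\le\frac{8\eta^2}\alpha .
$$

With $n$ samples, the Bretagnolle–Huber inequality gives $2\beta\ge\frac12e^{-8n\eta^2/\alpha}$. □

*Proof of Theorem 2(b).* Set $M=d$, $r=\lceil16\kappa\rceil$ and $k=\lfloor d/r\rfloor$, and assume $k\ge1$. Choose $k$ disjoint blocks of $r$ suppliers. In each block, independently pick a uniform hidden supplier. Give each hidden supplier's scenario probability $2\eta/k$, and the hard scenario probability $\alpha-\eta$. Then $\Pi^*(\alpha-\eta)\le k/d$.

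A successful output has price at most $\kappa k/d<1$, so it fails the hard scenario. To be feasible, it must then satisfy at least $k/2$ hidden scenarios. By (2), the number $k'$ of numbered scenarios that it satisfies obeys $k'/(2d)\le\kappa k/d$, so $k'\le2\kappa k$.

Replace any output of price above $\kappa k/d$ by $0$, and let $H$ count the hidden scenarios satisfied. In expectation, $n$ samples reveal at most $2n\eta$ hidden suppliers. Given the sample, the hidden supplier of each unrevealed block is still uniform. Therefore

$$
\frac{3k}8\le(1-\beta)\frac k2\le\mathbb EH\le2n\eta+\frac{2\kappa k}r\le2n\eta+\frac k8 ,
$$

which gives $n\ge k/(8\eta)$. □

### 4.2 A Hedging Problem

*Proof of Theorem 2(c).* Assume $k:=d-1\ge1$, and fix $\rho\in(\kappa-1,1)$. A decision consists of a reserve $t$ and positions $y\in\mathbb R^k$:

$$
\Omega=\{(t,y):\|y\|_\infty\le t\le1\},\qquad\mathcal S=\{(t,y)\in\Omega:t=1\},\qquad c(t,y)=t .
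$$

Scenario $(j,e)\in[k]\times\{\pm1\}$ requires $t+\rho\,e\,y_j\ge1-\rho$. Every reference is always safe.

For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ give mass $(\alpha+3\eta)/k$ to each $(j,\sigma_j)$ and mass $(\alpha-\eta)/k$ to each $(j,-\sigma_j)$. Put $t^*:=(1-\rho)/(1+\rho)$. The decision $(t^*,t^*\sigma)$ satisfies every $(j,\sigma_j)$, so $\Pi^*(\alpha-\eta)\le t^*$.

A successful output $(t,y)$ thus has $t\le\kappa t^*<1-\rho$. Let $\widehat\sigma_j$ be the sign of $y_j$, with the sign of zero taken to be $+1$. Such an output fails $(j,-\widehat\sigma_j)$ for every $j$. If $H$ is the Hamming distance between $\widehat\sigma$ and $\sigma$, then

$$
L(t,y)\ge\alpha-\eta+4\eta H/k .
$$

Success therefore implies $H\le k/4$, and so $\mathbb E_\sigma H\le k/4+\beta k\le3k/8$ for every $\sigma$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then

$$
\mathrm{KL}(P_\sigma\|P_{\sigma'})=\frac{4\eta}k\log\frac{\alpha+3\eta}{\alpha-\eta}\le\frac{32\eta^2}{k\alpha}.
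$$

The Assouad and Pinsker inequalities give $\max_\sigma\mathbb E_\sigma H\ge\frac k2\big(1-\sqrt{16n\eta^2/(k\alpha)}\big)$. Comparing the two bounds yields $n\ge k\alpha/(256\eta^2)$. □

## 5 CONCLUSION

Under Assumptions 1 and 2, the pathwise guarantee of PTC extends to all safe references at once. For deterministic rules, twice the optimal price of safety is necessary and sufficient to keep the leading margin dimension-free.

Several questions remain. Our calibrators settle the sample size, and we do not claim polynomial running time. At $\kappa=1$ we prove only the lower bound. The lower bounds do not address rules that randomize at deployment, and the upper bounds do not address nonaffine costs.

## A ADDITIONAL RELATED WORK

**Calibration along a path.** Carè et al. (2014) repair a scenario solution by a one-dimensional adjustment. Lam & Qian (2019) validate along a solution path and prove optimality relative to that path. Prinster et al. (2026) interpolate between a safe policy and an optimized policy. Joshi et al. (2026) calibrate a threshold for switching to a fallback. Our benchmark instead ranges over a whole convex family of references.

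**Chance-constrained optimization.** Sample approximation (Luedtke & Ahmed, 2008) and sampling and discarding (Campi & Garatti, 2011) correspond to $\kappa=1$. Under their conditions they give margins of order $\sqrt{d/n}$ up to logarithms. Theorem 2(c) shows that no refinement of these results, or of any method with $\kappa<2$, can reach the rate that Theorem 3 gives at $\kappa=2$. Swamy (2011) and Xie & Ahmed (2020) relax both cost and violation probability to obtain tractable algorithms. To our knowledge, the statistical threshold at two and the sharp term $d/(\kappa\eta)$ are new.

**Fast rates from two choices.** Bhaskara et al. (2023) show that an online learner allowed the better of two actions has regret independent of the horizon. Our Lemma 4 is a variant of that idea and is close to their Lemma 7. Neu & Zhivotovskiy (2020) obtain a similar effect from abstention. In our setting, Lemma 1 realizes the better of two actions as one decision. The remaining work is to handle an unknown budget, to obtain one deterministic rule with high confidence, and to lose nothing beyond the factor two.

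**Other borrowed tools.** The volume argument in Lemma 2 is the one Blum & Kalai (1999) use for universal portfolios. Step 2 is a progressive mixture; Audibert (2007) explains why such mixtures need care in deviation bounds. Lemma 6 is a bound of Campi–Garatti type. We prove it by the subsampling of Clarkson & Shor (1989) and the block argument of Bousquet et al. (2020). The instance in Section 4.2 was suggested by random access codes over cube-shaped state spaces (Ver Steeg & Wehner, 2009).

## B PROOFS IN SECTION 3

Let $b^*:=\Pi^*(\alpha-\eta)$. Fix $v^*\in\mathcal K$ with $\pi(v^*)=b^*$ and $L(v^*)\le\alpha-\eta$.

For the mean $\widehat p$ of $n$ independent Bernoulli($p$) variables, we use the Chernoff bounds

$$
\begin{aligned}
\mathbb P\{\widehat p\ge p+t\}&\le e^{-nt^2/(3\alpha)} &&\text{if } p\le\alpha,\ 0\le t\le\alpha,\\
\mathbb P\{\widehat p\le a-t\}&\le e^{-nt^2/(2\alpha)} &&\text{if } 0<a\le\min\{p,\alpha\},\ t\ge0 .
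\end{aligned} \tag{3}
$$

### B.1 Geometry of Corrections

*Proof of Lemma 1.* Let $F:=\{w-w^{\rm pre}:w\in\mathcal W\text{ is safe at }\xi\}$. This set is compact and convex, and it contains $\mathcal S-w^{\rm pre}$. It suffices to prove $A_\xi=F+\mathcal K$. Write $\bar v:=v/\max\{1,\lambda(v)\}$, so that $v\in A_\xi$ exactly when $\bar v\in F$.

If $\bar v\in F$, then $v\in F+\mathcal K$ because $v\succeq\bar v$.

Conversely, let $v=a+t(s-w^{\rm pre})$ with $a\in F$, $s\in\mathcal S$ and $t\ge0$. By convexity, $v/(1+t)\in F$. This settles the case $v=0$. Otherwise $0<\lambda(v)\le1+t$ and $v/\lambda(v)\in F$. The point $\bar v$ lies between $v/(1+t)$ and $v/\lambda(v)$, so $\bar v\in F$. □

Consequently $b\mapsto\ell(bu,\xi)$ is nonincreasing and right-continuous for each $u\in\mathcal K$. If $u\ne0$, it vanishes for $b\ge1/\lambda(u)$. By bounded convergence, $L(bu)$, $Z(b;\mathcal D)$ and $\mathbb EZ(b;\mathcal D)$ are also nonincreasing and right-continuous in $b$.

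*Proof of Lemma 2 and Theorem 1(i).* The set $D:=\{v\in\mathcal K:\pi(v)=1\}$ is a convex body of dimension $d-1$. Minkowski's centroid inequality states that $-(D-u^\circ)\subseteq(d-1)(D-u^\circ)$ (Bonnesen & Fenchel, 1934). Thus $du^\circ-u\in(d-1)D\subseteq\mathcal K$ for every $u\in D$. Scaling gives the first claim. Theorem 1(i) follows from Lemma 1, since each $w_{bu^\circ}$ lies on the path toward $s^\circ$.

The second claim is trivial for $b=0$. For $b>0$, the set $v+(r-1)bB$ lies in $rbB$ and consists of points dominating $v$. Its relative volume is $(1-1/r)^d$. □

### B.2 One Ray, and Theorem 3 for $1<\kappa<2$

**Lemma 3 (One ray).** *Fix $u\in\mathcal K\setminus\{0\}$. From $n$ samples, compute $\widetilde b(u):=\min\{b\ge0:\widehat L(bu)\le\alpha-3\eta/4\}$. With probability at least $1-2e^{-n\eta^2/(48\alpha)}$,*

$$
L(\widetilde b(u)\,u)\le\alpha-\eta/2\qquad\text{and}\qquad\widetilde b(u)\le\min\{b:L(bu)\le\alpha-\eta\}.
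$$

*Proof.* The second claim follows from the first bound in (3), applied at the displayed minimizer. For the first claim, let $b':=\min\{b:L(bu)\le\alpha-\eta/2\}$. The event $\{\widetilde b(u)<b'\}$ is the increasing union, over $0\le b<b'$, of the events $\{\widehat L(bu)\le\alpha-3\eta/4\}$. By (3), each has probability at most $e^{-n\eta^2/(32\alpha)}$, and so does their union. □

*Proof of Theorem 3 for $1<\kappa<2$.* Draw $J:=\lceil(1-1/\kappa)^{-d}\log(2/\beta)\rceil$ independent uniform points $U_j\in B$. Output $w_v$ for the cheapest correction $v$ among the $\widetilde b(U_j)U_j$.

By Lemma 2, with probability at least $1-\beta/2$ some $j$ has $\kappa b^*U_j\succeq v^*$. If $n\ge48\alpha\eta^{-2}\log(4J/\beta)$, then Lemma 3 holds for all $J$ rays with probability at least $1-\beta/2$. On both events, all candidates are feasible and one has price at most $\kappa b^*$. □

### B.3 Analysis of Algorithm 1

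Call a pair $h$ *good at $b$* if $\mathbb E_\xi f_b(h,\xi)\le\alpha-\eta/2$. A pair that is good at $b$ is good at every larger scale.

**Proposition 1.** *Suppose $\mu\{h:h\text{ is good at }b_0\}\ge e^{-m}$ for some $b_0\ge0$, and*

$$
n\ge\max\big\{1024\,\alpha\eta^{-2}\log(16/\beta),\ 272\,m/\eta\big\}.
$$

*Then, with probability at least $1-\beta/2$, Algorithm 1 outputs a rule with $L(\widehat w)\le\alpha$ and $\Pi(\widehat w)\le2b_0$.*

The algorithm does not need to know $b_0$. The proof uses two lemmas.

**Lemma 4 (Two draws).** *Fix $\xi$, $b$ and a law $\mu'$ on pairs. Let $q$ be the probability that a two-draw correction is unsafe at $\xi$. Then*

$$
q\le-\frac1\gamma\log\int e^{-\gamma f_b(h,\xi)}\mu'(dh).
$$

*Proof.* Write $f=f_b(\cdot,\xi)$, $p=\mu'\{f=1\}$ and $r=\mu'\{f=1/8\}$. The mean of $f$ is $\bar f=p+r/8$. The correction $bu$ is unsafe with probability $p$, and $b\phi$ with probability at most $p+r$. By Lemma 1 and the identity $2\gamma=(1-\gamma)/8$,

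$$
q\le(1-\gamma)p+\gamma(p+r)^2\le(1-\gamma)p+2\gamma r+\gamma p^2\le(1-\gamma)\bar f+\gamma\bar f^{\,2}.
$$

Since $\operatorname{Var}f\le\bar f(1-\bar f)$, this gives $q\le\bar f-\gamma\operatorname{Var}f$. Finally, $e^t\le1+t+t^2$ for $|t|\le1$, so $\log\int e^{-\gamma f}d\mu'\le-\gamma\bar f+\gamma^2\operatorname{Var}f$. □

**Lemma 5 (Concentration of the score).** *For fixed $b$, let $Z=Z(b;\mathcal D)$ with $\mathcal D$ i.i.d. For $t>0$, each of $\mathbb P\{Z\ge\mathbb EZ+t\}$ and $\mathbb P\{Z\le\mathbb EZ-t\}$ is at most $\exp\{-t^2/(4(\mathbb EZ+t))\}$.*

*Proof.* We use the self-bounding inequality of McDiarmid & Reed (2006). Let $Z\ge0$ be a function of independent variables. Suppose there are functions $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le aZ$. Then the upper and lower tails are at most $\exp\{-t^2/(2a\mathbb EZ+2at)\}$ and $\exp\{-t^2/(2a\mathbb EZ+2t/3)\}$, respectively.

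We verify the hypothesis with $a=2$. Let $Z_i$ be the score with sample $i$ omitted. Put $f_i=f_b(\cdot,\xi_i)$ and $\widehat\mu\propto e^{-\gamma\sum_if_i}\mu$. Then

$$
Z-Z_i=\frac1\gamma\log\int e^{\gamma f_i}d\widehat\mu\in[0,1],
\qquad
Z-Z_i\le\frac{e^\gamma-1}\gamma\int f_i\,d\widehat\mu\le2\int f_i\,d\widehat\mu .
$$

Also $Z=\sum_i\int f_i\,d\widehat\mu+\gamma^{-1}\mathrm{KL}(\widehat\mu\|\mu)\ge\sum_i\int f_i\,d\widehat\mu$. □

*Proof of Proposition 1.* Put $a_k:=\alpha-\eta/2+k\delta$, so that $a_8=\alpha$. Put $\Lambda:=n\delta^2/\alpha$, so that $\tau=2\delta/\Lambda$. The hypotheses give $\Lambda\ge4\log(16/\beta)\ge8$ and $m/\gamma\le n\delta$.

*Step 1: the budget.* Let $\bar Z(b):=\mathbb EZ(b;\mathcal D_1)$. Restrict the integral defining $Z$ to the good pairs and apply Jensen's inequality. This gives $\bar Z(b_0)\le m/\gamma+na_0\le na_1$. The algorithm's threshold is $na_2$, so Lemma 5 shows that $\widehat b$ exists and is at most $b_0$, except with probability $e^{-\Lambda/4}$.

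Let $b_1:=\min\{b:\bar Z(b)\le na_3\}$. For $b<b_1$, the gap $t:=\bar Z(b)-na_2$ exceeds $n\delta$, and

$$
\frac{t^2}{\bar Z(b)+t}=\frac{t^2}{na_2+2t}\ge\frac{n\delta^2}{a_4}\ge\Lambda .
$$

Thus $\mathbb P\{Z(b;\mathcal D_1)\le na_2\}\le e^{-\Lambda/4}$. These events increase with $b$, so $\mathbb P\{\widehat b<b_1\}\le e^{-\Lambda/4}$.

Now condition on $\mathcal D_1$ with $b_1\le\widehat b\le b_0$. Then $\bar Z(\widehat b)\le na_3$. By Lemma 5, $Z(\widehat b;\mathcal D_2)\le na_4$ except with probability $e^{-\Lambda/4}$.

*Step 2: feasibility on average.* Let $X_t\in[0,1]$ be the probability that a two-draw correction from $\mu_t$ is unsafe at $\xi_t$. Let $r_t:=\mathbb E[X_t\mid\xi_1,\dots,\xi_{t-1}]$. Then $\int L\,d\nu=n^{-1}\sum_tr_t$. The bounds of Lemma 4 telescope to $\sum_tX_t\le Z(\widehat b;\mathcal D_2)$.

With $\theta:=\delta/\alpha$, convexity gives

$$
\mathbb E[e^{-\theta X_t}\mid\xi_1,\dots,\xi_{t-1}]\le1-(1-e^{-\theta})r_t\le e^{-(\theta-\theta^2/2)r_t}.
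$$

Hence $\exp\sum_t\{(\theta-\theta^2/2)r_t-\theta X_t\}$ has mean at most one. By Markov's inequality,

$$
\mathbb P\Big\{\sum_tX_t\le na_4,\ \sum_tr_t>na_5\Big\}\le e^{-n\theta\delta+n\theta^2\alpha/2}=e^{-\Lambda/2}.
$$

We may therefore condition further on $\mathcal D_2$ with $\int L\,d\nu\le a_5$.

*Step 3: one certified rule.* By (3), a candidate $v_j$ with $L(v_j)>\alpha$ passes its test with probability at most

$$
\exp\{-n(\delta+\tau\log j)^2/(2\alpha)\}\le j^{-2}e^{-\Lambda/2}.
$$

So no infeasible candidate passes, except with probability $2e^{-\Lambda/2}$.

It remains to show that some candidate passes. Let $Q$ be the quantile function of $L(v)$ for $v\sim\nu$. Since

$$
\int_0^1\{Q(p)+\tau\log(1/p)\}\,dp\le a_5+\tau,
$$

some $p\in(0,1)$ satisfies $Q(p)+\tau\log(1/p)\le a_5+\tau$. Regard the whole sequence $v_1,v_2,\dots$ as drawn in advance, and let $j$ be the first index with $L(v_j)\le Q(p)$. Except with probability $e^{-\Lambda}$, we have $j\le\lceil\Lambda/p\rceil\le2\Lambda/p$. In that case

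$$
L(v_j)+\tau\log j\le a_5+\tau\,(1+\log(2\Lambda))\le a_6,
$$

because $2(1+\log(2\Lambda))\le\Lambda$ for $\Lambda\ge8$. This candidate is independent of $\mathcal D_3$. By (3), it passes the threshold $a_7$ except with probability $e^{-\Lambda/3}$.

The failure probabilities sum to at most $8e^{-\Lambda/4}\le\beta/2$. Every candidate has price at most $2\widehat b\le2b_0$. □

*Proof of Theorem 3 for $\kappa\ge4$.* Let $\mu$ be the law of $(U,U)$ with $U$ uniform on $B$, and put $b_0=\kappa b^*/2$. The pair is good at $b_0$ whenever $b_0U\succeq v^*$. By Lemma 2, Proposition 1 applies with $m=-d\log(1-2/\kappa)\le4d/\kappa$. □

### B.4 The Endpoint $\kappa=2$

For $2\le\kappa<4$ it suffices to treat $\kappa=2$. We learn the prior from a fourth sample $\mathcal D_0$ of size $n$, where $n$ is a multiple of $2d$.

Choose linear coordinates on $\mathcal V$ whose first coordinate is $\pi$, and order $\mathcal K$ lexicographically. Every nonempty closed subset of $\mathcal K$ has a least point, because $B$ is compact.

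The least point $v$ of a finite intersection of closed convex subsets of $\mathcal K$ is already the least point for at most $d$ of them. To see this, apply Helly's theorem to these sets together with the convex set of points of $\mathcal K$ that precede $v$. We call such a subfamily a *basis*.

**Lemma 6 (Discarding).** *Let $A_1',\dots,A_n'$ be i.i.d. closed convex subsets of $\mathcal K$ containing $\mathcal S-w^{\rm pre}$, and put $L'(v):=\mathbb P\{v\notin A_1'\}$. Let $\phi_k$ be the least point of $\mathcal K$ that lies outside at most $k$ of them. Then, for $\epsilon>0$,*

$$
\mathbb P\{L'(\phi_k)>\epsilon\}\le2^k8^de^{-n\epsilon/4}.
$$

*Proof.* Independently replace each set by $\mathcal K$ with probability $1/2$. Let $\psi$ be the least point of the intersection of the resulting i.i.d. sets.

The point $\phi_k$ is the least point of the intersection of the original sets that contain it. With conditional probability at least $2^{-k-d}$, a basis of $\phi_k$ is kept and all sets excluding $\phi_k$ are replaced. In that case $\psi=\phi_k$. Hence

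$$
\mathbb P\{L'(\phi_k)>\epsilon\}\le2^{k+d}\,\mathbb P\{L'(\psi)>\epsilon\}.
$$

Split the indices into $2d$ equal blocks. Some $d$ blocks contain a basis of $\psi$. Then $\psi$ is the least point for those blocks, and it lies in the other $n/2$ sets. For a fixed choice of $d$ blocks, the probability that their least point has $L'>\epsilon$ and lies in all the other sets is at most $e^{-(\epsilon/2)(n/2)}$. There are at most $4^d$ choices. □

**The prior.** From $\mathcal D_0$, compute $\widetilde b:=\widetilde b(u^\circ)$ as in Lemma 3, and put $k_0:=\lceil2n\alpha\rceil$. A draw from $\mu$ equals $(u^\circ,u^\circ)$ with probability $1/2$, or with probability one if $\widetilde b=0$. Otherwise it is generated as follows.

1. Independently draw $R$ uniformly from $[0,2\widetilde b]$, $U$ uniformly from $B$, and $k$ uniformly from $[k_0]$. Set $y:=RU$.
2. Among the samples of $\mathcal D_0$, keep those at which $y$ is safe. Let $\phi_k(y)$ be the least correction that is unsafe at no more than $k$ of them.
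3. Return $(y,\phi_k(y))$ divided by $\max\{\pi(y)/2,\ \pi(\phi_k(y))\}$.

The divisor is positive almost surely, and the resulting pair lies in $2B\times B$.

**Lemma 7 (Mass of good pairs).** *With probability at least $1-2e^{-n\eta^2/(48\alpha)}-6\cdot8^de^{-n\eta/6}$ over $\mathcal D_0$,*

$$
\mu\{h:h\text{ is good at }b^*\}\ge\frac1{16\,d\,3^dk_0}.
$$

*Proof.* By Lemmas 2 and 3, except with probability $2e^{-n\eta^2/(48\alpha)}$ we have $L(\widetilde bu^\circ)\le\alpha-\eta/2$ and $\widetilde b\le db^*$. If also $\widetilde b\le b^*$, then $(u^\circ,u^\circ)$ is good at $b^*$ and the conclusion holds. This covers $b^*=0$, so assume $b^*>0$.

Let $\omega$ be the law of $R'U$ conditioned on $R'U\succeq v^*$, where $R'$ is uniform on $[\frac32b^*,2b^*]$ and independent of $U$. This law does not depend on the data. When $b^*<\widetilde b\le db^*$, the variable $R$ falls in that interval with probability at least $1/(4d)$. By Lemma 2, the law of $y$ is then at least $(4d\,3^d)^{-1}\omega$ as a measure.

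Now fix a deterministic $y\succeq v^*$ with $\pi(y)\le2b^*$, without conditioning on $\widetilde b$. Let $A'_\xi:=A_\xi$ if $y\in A_\xi$, and $A'_\xi:=\mathcal K$ otherwise. By Lemma 1, $L'(v^*)=L(v^*)-L(y)$. Set

$$
\epsilon:=L'(v^*)+\eta/2\in[\eta/2,\alpha],\qquad k:=\lceil2n\epsilon\rceil\in[k_0].
$$

Let $T$ count the sampled sets $A'_\xi$ that exclude $v^*$. Then

$$
\mathbb P\{T>k\}\le2^{-k}\,\mathbb E2^T\le(e/4)^{n\epsilon}\le e^{-n\eta/6}.
$$

When $T\le k$, we have $\pi(\phi_k(y))\le b^*$. Lemma 6 also gives

$$
\mathbb P\{L'(\phi_k(y))>8\epsilon\}\le2\cdot8^d(4/e^2)^{n\epsilon}\le2\cdot8^de^{-n\eta/6}.
$$

Outside these two events, the divisor in the construction is at most $b^*$, and

$$
\mathbb E_\xi\max\big\{\ell(y,\xi),\tfrac18\ell(\phi_k(y),\xi)\big\}=L(y)+\tfrac18L'(\phi_k(y))\le L(v^*)+\eta/2\le\alpha-\eta/2 .
$$

The pair generated by $(y,k)$ is then good at $b^*$.

Each such $y$ therefore has a good value of $k$, except with probability $3\cdot8^de^{-n\eta/6}$. By Fubini's theorem and Markov's inequality, the points $y$ with a good $k$ have $\omega$-measure at least $1/2$, except with probability $6\cdot8^de^{-n\eta/6}$. The good pairs then have prior mass at least $\frac12\cdot\frac1{4d3^d}\cdot\frac12\cdot\frac1{k_0}$. □

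*Proof of Theorem 3 for $2\le\kappa<4$.* Let $n$ be the least multiple of $2d$ above $K_1(\alpha\eta^{-2}\log(1/\beta)+d/\eta)$, for a large universal constant $K_1$. The failure probability in Lemma 7 is then at most $\beta/2$.

Since $n\eta\ge\alpha/\eta$, we have $k_0\le3n\alpha\le3(n\eta)^2$. Since also $n\eta\ge K_1d$, for large $K_1$ we get

$$
m:=\log(16\,d\,3^dk_0)\le\log(48\,d\,3^d)+2\log(n\eta)\le n\eta/272 .
$$

Conditionally on $\mathcal D_0$, apply Proposition 1 with $b_0=b^*$. The resulting calibrator is $2$-competitive and uses $4n$ samples. □

### B.5 Estimated Prices

*Proof of Corollary 1.* Let $G$ be the convex hull of $\pm(\mathcal S-w^{\rm pre})$. It is the unit ball of a norm on $\mathcal V$, so it has a $1/2$-net in that norm with at most $5^d$ points. The cost increment of one sample is linear in $v$ and bounded in absolute value by $2B_c$ on $G$.

By Hoeffding's inequality, with probability at least $1-\beta$ the estimate satisfies $|\widehat\pi-\pi|\le\varepsilon\Delta/2$ on the net. Linearity gives $|\widehat\pi-\pi|\le\varepsilon\Delta$ on $G$. Hence $(1-\varepsilon)\pi\le\widehat\pi\le(1+\varepsilon)\pi$ on $\mathcal K$.

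The proof of Theorem 3 uses only that the price functional is linear and positive on $\mathcal S-w^{\rm pre}$, so it applies to $\widehat\pi$. With conditional probability at least $1-\beta$, the output is feasible and

$$
\Pi(\widehat w)\le\frac{\kappa\,\widehat\pi(v^*)}{1-\varepsilon}\le\kappa\,\frac{1+\varepsilon}{1-\varepsilon}\,b^*. \qquad\square
$$
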